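# Optimality of One-Class Global Search using Tangent Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

One-Class Clustering looks for a small, coherent subset of a dataset. The global search HOCC of Gupta and Ghosh (2005) tries only data points as cluster representatives. Their main guarantee is that this loses a factor of at most $1+u/l$ for a Bregman divergence with $l\le\phi''\le u$. We give a self-contained proof that compares two tangent planes at one point and then averages. It needs neither a bias–variance decomposition nor a bound on the asymmetry of the divergence. The same few lines give the stronger factor $1+\sqrt{u/l}$, which we show is the best possible.

## 1. Introduction

Many clustering methods become easier when the representative of a cluster must be one of the data points. For One-Class Clustering, this restriction makes exhaustive search practical. Gupta and Ghosh (2005, Proposition 3.2) bound the resulting loss in average cost by a factor of $1+u/l$, where $l$ and $u$ bound the curvature of the function that generates the divergence.

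Earlier analyses split the cost of a representative into the cost of the mean and an excess term. For Squared Euclidean Distance, this shows that a random member of the cluster costs twice the optimum on average (Arthur & Vassilvitskii, 2007, Lemma 3.1). Gupta and Ghosh base their bound on the Bregman form of this decomposition (Banerjee et al., 2004) and leave the remaining steps to the reader. The excess term has its arguments in the wrong order, and the usual estimate for exchanging them loses a factor of $u/l$ (see Kindermann, 2018, Theorem 2). Related guarantees for Bregman seeding were given by Nock et al. (2008) and Sra et al. (2008).

We keep from this work the idea of averaging over the members of the cluster, but we do not split the cost. Instead we slide each member part of the way towards the mean, stopping where its own tangent plane is still at least as high as the tangent plane at the mean. Averaging this one comparison gives the bound.

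Section 2 fixes the cost function, and Section 3 contains the proof. Section 4 applies the result to Pearson Distance, and Section 5 shows that the constant cannot be lowered.

## 2. Cost Function

**Choice of Distance Measure:** Let $\phi$ be strictly convex on a convex set $S\subseteq\mathbb R^d$ and differentiable on $\mathrm{int}(S)$. For $\mathbf y\in\mathrm{int}(S)$, the *tangent plane* at $\mathbf y$ is the affine function

$$T_{\mathbf y}(\mathbf x)=\phi(\mathbf y)+\langle\nabla\phi(\mathbf y),\mathbf x-\mathbf y\rangle .$$

By convexity, $T_{\mathbf y}\le\phi$. The *Bregman divergence* is the gap $D_\phi(\mathbf x,\mathbf y)=\phi(\mathbf x)-T_{\mathbf y}(\mathbf x)$.

**Cost as a function of Distance:** Let $Z$ consist of $n$ points of $\mathrm{int}(S)$, with repetitions allowed. A cluster $G\subseteq Z$ of size $s$ with representative $\mathbf c\in\mathrm{int}(S)$ has Average Distance cost

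$$Q_{AD}(G,\mathbf c)=\frac1s\sum_{\mathbf p\in G}D_\phi(\mathbf p,\mathbf c). \tag{1}$$

**Definition 1:** *For a given size $s$, the optimal cost $\mathrm{OPT}$ is the infimum of (1) over all such $G$ and $\mathbf c$.*

**Curvature bounds:** For $0<l\le u$, we write $l\le\phi''\le u$ if, at every point of the convex hull of $Z$, the function $\phi$ is twice differentiable and its Hessian has all eigenvalues in $[l,u]$. This covers bounds that hold on all of $S$, as well as coordinatewise bounds for a separable $\phi$. For $\mathbf x,\mathbf y$ in the hull, Taylor's theorem gives $D_\phi(\mathbf x,\mathbf y)=\frac12(\mathbf x-\mathbf y)^\top\nabla^2\phi(\boldsymbol\xi)(\mathbf x-\mathbf y)$ for some $\boldsymbol\xi$ between them. Hence

$$\frac l2\|\mathbf x-\mathbf y\|^2\le D_\phi(\mathbf x,\mathbf y)\le\frac u2\|\mathbf x-\mathbf y\|^2. \tag{2}$$

## 3. Algorithms

### 3.1. Global Search: HOCC

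For each $\mathbf w\in Z$, HOCC forms a cluster from the $s$ points $\mathbf p$ with the smallest $D_\phi(\mathbf p,\mathbf w)$, and it returns the cheapest of these $n$ solutions. Its cost is therefore at most $Q_{AD}(G,\mathbf w)$ for every cluster $G$ of size $s$ and every $\mathbf w\in Z$.

**Proposition 3.1. Optimality bound for $Q_{AD}$:** *If $l\le\phi''\le u$, then the cost of the solution returned by HOCC is at most*

$$\bigl(1+\sqrt{u/l}\,\bigr)\,\mathrm{OPT}\ \le\ (1+u/l)\,\mathrm{OPT}.$$

*Proof.* Fix any cluster $G$ of size $s$ and any representative $\mathbf c$. Let $E$ denote the average over $\mathbf w\in G$, and let $\mathbf m=E\,\mathbf w$. Adding a constant to $\phi$ does not change $D_\phi$, so assume $E\,\phi(\mathbf w)=0$. Since tangent planes are affine, (1) now reads $Q_{AD}(G,\mathbf y)=-T_{\mathbf y}(\mathbf m)$ for every $\mathbf y$.

Put $t=1/(1+\sqrt{u/l})$ and slide each $\mathbf w$ to $\mathbf z=(1-t)\mathbf w+t\,\mathbf m$. Then $u\|\mathbf z-\mathbf w\|^2=l\|\mathbf z-\mathbf m\|^2$, so (2) gives $D_\phi(\mathbf z,\mathbf w)\le D_\phi(\mathbf z,\mathbf m)$, that is,

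$$T_{\mathbf m}(\mathbf z)\le T_{\mathbf w}(\mathbf z)=(1-t)\,\phi(\mathbf w)+t\,T_{\mathbf w}(\mathbf m). \tag{3}$$

Averaging (3), with $E\,\mathbf z=\mathbf m$, gives the second inequality in

$$T_{\mathbf c}(\mathbf m)\le\phi(\mathbf m)\le t\,E\,T_{\mathbf w}(\mathbf m).$$

Changing signs yields $E\,Q_{AD}(G,\mathbf w)\le Q_{AD}(G,\mathbf c)/t$, and the cost of HOCC is at most this average. □

**Comparison with the usual proof:** The shortest earlier route we know completes the outline of Gupta and Ghosh. In addition to (2) and averaging, it establishes and combines three facts:

1. the decomposition $Q_{AD}(G,\mathbf w)=Q_{AD}(G,\mathbf m)+D_\phi(\mathbf m,\mathbf w)$, their Lemma 3.3;
2. the optimality of the mean, their Theorem 2.2, which follows from the decomposition;
3. the exchange inequality $D_\phi(\mathbf m,\mathbf w)\le(u/l)\,D_\phi(\mathbf w,\mathbf m)$.

In the proof above, the single comparison (3) replaces the first and third facts. All that remains of the second is $T_{\mathbf c}\le\phi$. Both arguments rely on tangent planes being affine, but the reversed divergence $D_\phi(\mathbf m,\mathbf w)$ never arises in ours. The usual proof is also short, so the saving is mainly in intermediate results rather than in lines.

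The better constant comes from where (2) is applied. The exchange inequality applies both of its bounds to the whole segment from $\mathbf w$ to $\mathbf m$. Inequality (3) applies the upper bound on one side of $\mathbf z$ and the lower bound on the other.

### 3.2. Hybrid Search: Hyper-BB

For cost $Q_{AD}$ and a fixed size $s$, Hyper-BB starts from the HOCC solution and alternates two updates. The first replaces the cluster by the $s$ points nearest to the representative, which cannot raise (1). The second replaces the representative $\mathbf c$ by the cluster mean $\mathbf m$, which changes (1) by $T_{\mathbf c}(\mathbf m)-\phi(\mathbf m)\le0$. Proposition 3.1 therefore holds for Hyper-BB as well.

## 4. Extension to Pearson Distance

For nonconstant vectors $\mathbf x,\mathbf y\in\mathbb R^d$ with z-scores $\hat{\mathbf x},\hat{\mathbf y}$, the Pearson Distance is $\|\hat{\mathbf x}-\hat{\mathbf y}\|^2/(2(d-1))$. This equals $D_\phi(\hat{\mathbf x},\hat{\mathbf y})$ for $\phi(\mathbf x)=\|\mathbf x\|^2/(2(d-1))$, for which $l=u$. Proposition 3.1, applied to the z-scored data, compares HOCC with every representative in $\mathbb R^d$, including every z-scored one. This proves the factor of 2 that Gupta and Ghosh state for average Pearson Distance.

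## 5. Worst-Case Datasets

This section is not needed for the upper bound. The construction combines two known ideas. Nilsson and Giselsson (2025, Remark 3.1) record that a two-piece quadratic with curvatures $l$ and $u$ has worst-case asymmetry $\sqrt{u/l}$. Abdullah and Venkatasubramanian (2014) transfer scalar asymmetry to the vertices of a cube in order to prove near neighbor lower bounds.

**Proposition 5.1. Tightness:** *For every $0<l\le u$ and $\varepsilon>0$, there is an instance with $l\le\phi''\le u$ on which the cost of HOCC exceeds $(1+\sqrt{u/l}-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Let $h:\mathbb R\to[l,u]$ be continuous, and define $f$ by $f''=h$ and $f(0)=f'(0)=0$. Take $\phi(\mathbf x)=\sum_i f(x_i)$ on $\mathbb R^n$, let $Z=\{\mathbf e_1,\dots,\mathbf e_n\}$ be the standard basis, and let $s=n\ge2$.

Since $\phi(\mathbf e_i)=f(1)$ and $\nabla\phi(\mathbf e_j)=f'(1)\,\mathbf e_j$, we have $D_\phi(\mathbf e_i,\mathbf e_j)=f'(1)$ for $i\ne j$. Thus HOCC has cost $(1-1/n)f'(1)$, whereas $0<\mathrm{OPT}\le Q_{AD}(Z,\mathbf 0)=f(1)$.

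Let $t=1/(1+\sqrt{u/l})$, so that $ut^2=l(1-t)^2$. Let $h$ tend in $L^1[0,1]$ to the step function equal to $l$ on $[0,1-t]$ and to $u$ on $(1-t,1]$. Then

$$f'(1)=\int_0^1h(x)\,dx\ \longrightarrow\ l(1-t)+ut=\frac{l(1-t)}{t},$$

$$f(1)=\int_0^1(1-x)\,h(x)\,dx\ \longrightarrow\ \frac{l(1-t^2)+ut^2}{2}=l(1-t).$$

So $f'(1)/f(1)\to1/t$, and taking $n$ large completes the proof. □

## 6. Concluding Remarks

The guarantee for HOCC follows from averaging one comparison of tangent planes, and the exact worst-case factor over all dimensions and cluster sizes is $1+\sqrt{u/l}$. To our knowledge this factor has not been stated before. The proof uses curvature only through (2), so it applies to any norm and to any differentiable convex $\phi$ satisfying (2) on the convex hull of the data. The examples of Section 5 let both $d$ and $s$ grow, and we have not determined the best factor when either is fixed.
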